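# Pooling Indistinguishable Inputs: Stronger Guarantees for Expert Judgment with Fewer Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alur et al. (2024) show that regressing an outcome on an expert's prediction, separately on each subset of a multicalibrated partition, competes with every model in a given class. With $K$ subsets, their error term is of order $1/K$ in the worst case. We strengthen the benchmark and reduce the error at the same time. After the subsets are suitably pooled, the same regression competes on every subset with every sum of a model and a bounded multiple of the expert's prediction, with error $O(K^{-4/3})$. The original inequality can be kept alongside the new one, with error $O(K^{-6/5})$ in both, or $O(K^{-4/3})$ for a binary expert. Partitions that remain indistinguishable for the outcome cannot beat order $1/K$ against this benchmark. For well-conditioned feedback of arbitrary dimension, we show that the optimal number of subsets for error $\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/2}))$.

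## 1 Introduction

A prediction method can consult a human expert, outperform every available algorithm, and still lose to the plain sum of the two. This can happen in the indistinguishability framework of Alur et al. (2024).

In that framework, a class $\mathcal F$ of models predicts an outcome $Y\in[0,1]$ from features $X$, and an expert supplies a prediction $\hat Y\in[0,1]$. The inputs are divided into subsets $S_1,\dots,S_K$, on each of which every model has covariance at most $\alpha$ in absolute value with $Y$. On each subset, $Y$ is then regressed linearly on $\hat Y$. Write $R(S)$ for the squared error of this regression on $S$. Their main result (Theorem 4.1) states that for all $k$ and all $f\in\mathcal F$,

$$R(S_k)+4\,\mathrm{Cov}_k(Y,\hat Y)^2\le \mathbb E_k\big[(Y-f(X))^2\big]+2\alpha. \tag{1}$$

The competitor on the right never hears from the expert. A finer partition can repair this, but subsets are costly: each needs its own regression, its own statistical test and its own decision about whether to consult the expert. This leads to our question:

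> *How few subsets allow a regression on the expert to compete with combinations of the expert and an algorithm?*

### 1.1 Example: an expert with a predictable bias

Let $X=(M,\Pi)$ be uniform on $[1/3,2/3]^2$ and let $\xi$ be an independent random sign. For a parameter $u\le 1/3$, set

$$Y=M+u\xi,\qquad \hat Y=\Pi+u\xi. \tag{2}$$

Think of $\xi$ as a bedside observation and of $\Pi-M$ as a bias that can be read off the patient's record. The combination $\hat Y+M-\Pi$ has zero error. Take $u=1/3$ for now.

**Indistinguishability for the outcome.** Thin strips on which $M$ is nearly constant satisfy (1) with $\alpha$ as small as we like. Yet $R(S)\ge 1/117$ on every strip, because the regression cannot remove $\Pi$.

**Indistinguishability for the outcome and the expert.** A grid of side $\sqrt\varepsilon$ on $(\mathbb E[Y\mid X],\mathbb E[\hat Y\mid X])$ comes within $O(\varepsilon)$ of the best combination. This works for every distribution, and uses order $1/\varepsilon$ subsets.

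**Tilted subsets.** In this example, order $\varepsilon^{-1/2}$ strips on which $M-\Pi$ is nearly constant are enough. Generalizing this observation involves a circularity. The tilt of a strip must equal the weight that the expert deserves on it, and that weight depends on which inputs the strip contains.

### 1.2 Contributions

We resolve the circularity by taking each strip at the top of a convex hull, where a fixed-point argument supplies the correct tilt. We remove that strip and repeat. A packing argument shows that this process uses polynomially fewer subsets than the grid. The table gives the number of subsets needed for error $\varepsilon$ on every subset, where $c>0$ is an absolute constant.

| Guarantee | Grid | This paper | Lower bound |
|---|---|---|---|
| Competes with combinations | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-3/4})$ | $\Omega(\varepsilon^{-1/2-c})$ |
| Combinations and (1) | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-5/6})$ | $\Omega(\varepsilon^{-3/4})$ |
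| Combinations and (1), binary expert | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-3/4})$ | $\Omega(\varepsilon^{-1/2-c})$ |
| Combinations, feedback in $[0,1]^d$ | $O(\varepsilon^{-(d+1)/2})$ | $O(\varepsilon^{-(d+2)/4})$ | $\Omega(\varepsilon^{-1/2-c})$ |
| Combinations, well-conditioned feedback, any $d$ | exponential in $d$ | $\exp(O(\varepsilon^{-1/2}))$ | $\exp(\Omega(\varepsilon^{-1/2}))$ |

Section 3 describes the method and Section 4 states the results.

## 2 Related work

**Algorithmic indistinguishability.** The closest work is Alur et al. (2024) and its precursor, Alur, Raghavan and Shah (2024). We use their setting and their final predictor, and change the partition.

**Multicalibration and swap-agnostic learning.** Inequality (1) builds on multicalibration (Hébert-Johnson et al., 2018) and omniprediction (Gopalan et al., 2022). Competing with a different model on each level set is studied by Globus-Harris et al. (2023), Gopalan, Kim and Reingold (2023) and Luo et al. (2025). Okoroafor (2026) obtains nearly optimal statistical rates for this problem. For competitors that use $X$ alone, order $\varepsilon^{-1/2}$ level sets are already known to suffice, and we claim no improvement for that benchmark in isolation.

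With two targets, the standard approach is a two-dimensional net, as in Fishelson et al. (2025). This gives the grid above, which is the best bound we know how to extract from earlier work for our benchmark. Theorem 4.4(a) shows that no partition which exhausts the models' ability to predict $Y$ can improve on it.

**Collaborative prediction.** Collina et al. (2025) compete with predictors on the pooled features of two parties by exchanging predictions over several rounds. Kearns et al. (2025) and Bateni et al. (2026) study predictions passed through a network. These guarantees compare average error with that of a single joint predictor. Here one subset index is announced, and the competitor may be chosen afresh on each subset.

**Borrowed tools.** Fixed-point arguments are standard in calibration (Foster and Hart, 2021). Our count of caps adapts the packing idea of Dudley (1974) and Bronshteyn and Ivanov (1976). The dimension-free upper bound uses energy increments (Frieze and Kannan, 1999) and measures partitions by entropy, in the spirit of Eldan (2020). Its converse uses the folklore binary-tree factorization of the greater-than matrix. The curve in Appendix D is an explicit instance of a phenomenon established by Antonelli and Young (2024): vertical curves in the Heisenberg group can have dimension greater than two.

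## 3 Methodology and preliminaries

**Notation.** Models are measurable functions $\mathcal X\to[0,1]$, and $\mathcal F_{\rm all}$ is the class of all of them. The expert's feedback is $H\in\mathbb R^d$, with $H=\hat Y$ in the scalar case. Subscripts on $\mathbb E$, $\mathrm{Var}$ and $\mathrm{Cov}$ denote conditioning on a subset, and null subsets are ignored. Let

$$R(S)=\min_{\gamma\in\mathbb R,\ \beta\in\mathbb R^d}\mathbb E_S\big[(Y-\gamma-\langle\beta,H\rangle)^2\big].$$

Fix $B\ge2$ and put $Q=[-B,B]^d$. Unless stated otherwise, $\varepsilon\in(0,1]$ and implied constants depend only on $B$ and $d$.

**Definition 3.1** (Gopalan et al., 2022; Alur et al., 2024). A partition $A_1,\dots,A_n$ of $\mathcal X$ is *$\alpha$-multicalibrated for a target $Z$* if $|\mathrm{Cov}_{A_i}(f(X),Z)|\le\alpha$ for all $i$ and all $f\in\mathcal F$.

**Definition 3.2.** A subset $S$ is *$\varepsilon$-sufficient* if, for all $f\in\mathcal F$, $\gamma\in\mathbb R$ and $\beta\in Q$,

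$$R(S)\le \mathbb E_S\big[(Y-\gamma-f(X)-\langle\beta,H\rangle)^2\big]+\varepsilon .$$

A partition is $\varepsilon$-sufficient if each of its subsets is.

**Pooling.** We start from a partition $A_1,\dots,A_n$ that is $\alpha$-multicalibrated for $Y$ and for each coordinate of $H$. A *pooling* assigns each input to one of $S_1,\dots,S_K$, with probabilities that depend only on the $A_i$ containing it. Thus $S_k$ is an event determined by $X$ and an independent random seed. We call partitions of this kind *randomized*.

The method uses the following summaries of $A_i$:

$$m_i=\mathbb E_{A_i}Y,\quad \pi_i=\mathbb E_{A_i}H,\quad t_i(\beta)=m_i-\langle\beta,\pi_i\rangle,\quad q_i(\beta)=\mathrm{Var}_{A_i}(Y-\langle\beta,H\rangle).$$

Here $t_i(\beta)$ is the best intercept for slope $\beta$, and $q_i(\beta)$ is the resulting error. Given a width $w>0$, let $\chi$ equal $1$ on $[0,w/2]$, equal $0$ on $[w,\infty)$, and be linear in between.

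> **Algorithm 1: Pooling by removing caps**
>
> Set $p_i=\mathbb P(A_i)$. While $I=\{i:p_i>0\}$ is nonempty:
>
> 1. Define $h(\beta)=\max_{i\in I}t_i(\beta)$, and $x_i(\beta)=p_i\,\chi\big(h(\beta)-t_i(\beta)\big)$ for $i\in I$.
> 2. Find $\beta^*\in Q$ that minimizes $\beta\mapsto\sum_{i\in I}x_i(\beta^*)\,q_i(\beta)$ over $Q$.
> 3. Form a new subset from mass $x_i(\beta^*)$ of each $A_i$, and subtract this mass from $p_i$.

Step 1 describes a cap of slope $\beta$ on the convex hull of the remaining points $(\pi_i,m_i)$. Step 2 asks for a cap whose slope is also the best weight for the expert on that cap. Lemma A.2 shows that one always exists.

## 4 Technical results

As with (1), our statements concern population quantities. The four results below are proved in Appendices A–D, in order.

**Theorem 4.1.** *Let $A_1,\dots,A_n$ be $\alpha$-multicalibrated for both $Y$ and $\hat Y$.*

*(a) Algorithm 1 with $w=2\sqrt\varepsilon$ returns $K=O(\varepsilon^{-3/4})$ subsets such that, for all $k$, $f\in\mathcal F$, $\gamma\in\mathbb R$ and $|\beta|\le B$,*

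$$R(S_k)\le\mathbb E_k\big[(Y-\gamma-f(X)-\beta\hat Y)^2\big]+2(1+|\beta|)\alpha+\varepsilon. \tag{3}$$

*For $B=2$, we have $K\le19\,\varepsilon^{-3/4}$.*

*(b) There is a pooling into $K=O(\varepsilon^{-5/6})$ subsets that satisfies (3) and also, for all $k$ and $f\in\mathcal F$,*

$$R(S_k)+4\,\mathrm{Cov}_k(Y,\hat Y)^2\le\mathbb E_k\big[(Y-f(X))^2\big]+2\alpha+\varepsilon. \tag{4}$$

*If $\hat Y\in\{0,1\}$, then $K=O(\varepsilon^{-3/4})$ suffices.*

The bounds on $K$ do not depend on $n$, $\alpha$ or $\mathcal F$. We can therefore refine the initial partition until $\alpha$ is negligible, at no cost in the number of regressions. Some assumption involving $\hat Y$ is necessary, as Section 1.1 shows, and the one made here can always be met.

**Corollary 4.2.** *Let $\mathcal F=\mathcal F_{\rm all}$. Every distribution has a randomized $\varepsilon$-sufficient partition with $O(\varepsilon^{-3/4})$ subsets. It also has one that additionally satisfies (1) with $2\alpha$ replaced by $\varepsilon$, using $O(\varepsilon^{-5/6})$ subsets, or $O(\varepsilon^{-3/4})$ for a binary expert. If the law of $X$ is nonatomic, these partitions can be taken to be deterministic.*

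Solving for $\varepsilon$ gives the error rates $K^{-4/3}$ and $K^{-6/5}$.

**Richer feedback.** The expert may report several scores or an embedding of written notes. Pooling reduces the grid's exponent by almost half when $d$ is large. If the part of the feedback that $X$ does not predict is well conditioned, a different construction removes the dependence on $d$.

**Theorem 4.3.** *Let $\mathcal F=\mathcal F_{\rm all}$.*

*(a) If $H\in[0,1]^d$, there is a randomized $\varepsilon$-sufficient partition with $O(\varepsilon^{-(d+2)/4})$ subsets.*

*(b) Suppose that $\|\mathbb E[H\mid X]\|\le\Lambda$ and $I_d\preceq\mathrm{Cov}(H\mid X)\preceq\Lambda I_d$ almost surely. Then there is a deterministic $\varepsilon$-sufficient partition with at most $\exp(C_\Lambda/\sqrt\varepsilon)$ subsets, where $C_\Lambda$ depends only on $\Lambda$.*

*(c) For every integer $L\ge1$ with $32\varepsilon L^2<1$, there is a distribution as in (b), with $\Lambda=1$, for which every randomized $\varepsilon$-sufficient partition has at least $2^{L-1}$ subsets.*

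Parts (b) and (c) determine $\log K$ up to a constant factor. The usual energy-increment argument takes order $1/\varepsilon$ rounds of refinement. We save a square root because the remaining error is controlled by the product of two increments, each of which is square-summable.

**Limits for a scalar expert.** Our last result shows that indistinguishable subsets cannot reach the rates in Theorem 4.1, and it limits what any partition can achieve.

**Theorem 4.4.** *Let $\mathcal F=\mathcal F_{\rm all}$ and let $\varepsilon$ be sufficiently small. Each statement below holds for some distribution, even for randomized partitions.*

*(a) Every partition that is $\varepsilon$-multicalibrated for $Y$ has $\Omega(1/\varepsilon)$ subsets. So does every $\varepsilon$-sufficient partition satisfying $\mathrm{Var}_k(Y)\le\mathbb E_k[(Y-f(X))^2]+\varepsilon$ for all $k$ and $f$.*

*(b) Every $\varepsilon$-sufficient partition satisfying (1), with $2\alpha$ replaced by $\varepsilon$, has $\Omega(\varepsilon^{-3/4})$ subsets.*

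*(c) Every $\varepsilon$-sufficient partition has $\Omega(\varepsilon^{-1/2-c})$ subsets, for an absolute constant $c>0$. Here $Y$ and $\hat Y$ can be taken to be binary.*

Part (c) shows that competing with combinations takes polynomially more subsets than competing with models alone.

## 5 Discussion

Indistinguishable subsets remove all the information that the models have about the outcome. To use an expert well, it is enough to remove their information about the residual $Y-\beta\hat Y$, for the right local weight $\beta$. Our results show that this weaker requirement can be met with polynomially fewer subsets.

The results have several limitations. Algorithm 1 uses the moments of the initial subsets, and we do not analyze the cost of estimating them. When $X$ has atoms, pooling may send identical inputs to different subsets, which could be unacceptable in a clinical setting. Competitors give the expert a bounded weight that is constant on each pooled subset, so separate regressions on all $n$ initial subsets may still be more accurate overall. Finally, the scalar bounds do not match. The optimal exponent lies in $(1/2,3/4]$ for sufficiency alone, and in $[3/4,5/6]$ when (1) is also required.

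## References

- Alur, R., Laine, L., Li, D. K., Shung, D., Raghavan, M., and Shah, D. (2024). Integrating expert judgment and algorithmic decision making: An indistinguishability framework. arXiv:2410.08783.
- Alur, R., Raghavan, M., and Shah, D. (2024). Human expertise in algorithmic prediction. *NeurIPS*.
- Antonelli, G. and Young, R. (2024). Vertical curves and vertical fibers in the Heisenberg group. Preprint.
- Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., and Taherijam, S. (2026). Optimal rates for agentic networked information aggregation. arXiv:2609.05318.
- Bronshteyn, E. M. and Ivanov, L. D. (1976). The approximation of convex sets by polyhedra. *Siberian Math. J.*
- Collina, N., Globus-Harris, I., Goel, S., Gupta, V., Roth, A., and Shi, M. (2025). Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
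- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*.
- Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R., Schneider, J., and Teng, Y. (2025). Full swap regret and discretized calibration. *ALT*.
- Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. *J. Political Economy*.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*.
- Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.
- Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.
- Gopalan, P., Kim, M. P., and Reingold, O. (2023). Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*.
- Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
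- Kearns, M., Roth, A., and Ryu, E. (2025). Networked information aggregation via machine learning. Preprint.
- Luo, H., Senapati, S., and Sharan, V. (2025). Improved bounds for swap multicalibration and swap omniprediction. arXiv:2505.20885.
- Okoroafor, P. (2026). Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.

## Appendix A. Proof of Theorem 4.1

The distribution on a pooled subset $S$ is a mixture of the distributions on the $A_i$, with some weights $\lambda_i$. A bar denotes an average under these weights, so that $\bar q=\sum_i\lambda_iq_i$. Call $S$ *balanced at $\beta\in Q$* if

- $\bar q(\beta)\le\min_Q\bar q+w^2$, and
- the numbers $t_i(\beta)$ with $\lambda_i>0$ lie in an interval of length $w$.

Call it *exactly balanced* if, in addition, $\beta$ minimizes $\bar q$ on $Q$. The next two lemmas hold for every $d$.

**Lemma A.1.** *If $S$ is balanced, then $R(S)\le\min_Q\bar q+5w^2/4$. If it is exactly balanced, then $R(S)\le\min_Q\bar q+w^2/4$. Moreover, for all $f\in\mathcal F$, $\gamma$ and $\beta'$,*

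$$\mathbb E_S\big[(Y-\gamma-f(X)-\langle\beta',H\rangle)^2\big]\ge\bar q(\beta')-2(1+\|\beta'\|_1)\alpha.$$

*Proof.* By the law of total variance, slope $\beta$ with its best intercept has error $\bar q(\beta)+\mathrm{Var}_\lambda(t_i(\beta))$. The last term is at most $w^2/4$, which gives the first two claims.

For the third, put $Z=Y-\langle\beta',H\rangle$. On $A_i$, the competitor's error is at least

$$\mathrm{Var}_{A_i}(Z-f)\ge q_i(\beta')-2\,\mathrm{Cov}_{A_i}(f,Z)\ge q_i(\beta')-2(1+\|\beta'\|_1)\alpha.$$

Now average over $i$. ∎

**Lemma A.2.** *Run Algorithm 1 on any collection of the $A_i$ whose means $\pi_i$ lie in an axis-parallel cube of side $r>0$. Then Step 2 is always feasible, every subset produced is exactly balanced, and the number of subsets is at most*

$$1+\frac{4(1+Bdr)}{w}\Big\lceil2\sqrt{Bdr/w}\Big\rceil^d .$$

*Proof.* The map

$$\beta\mapsto\mathrm{Proj}_Q\Big(\beta-\sum_{i\in I}x_i(\beta)\nabla q_i(\beta)\Big)$$

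is continuous from $Q$ to $Q$. By Brouwer's theorem it has a fixed point $\beta^*$. The fixed-point equation is the first-order condition for $\beta^*$ to minimize the convex function $\sum_ix_i(\beta^*)q_i$ on $Q$, so Step 2 is feasible.

The new subset has positive mass, since it takes all remaining mass of any index attaining $h(\beta^*)$. Every index it uses has $h(\beta^*)-w<t_i(\beta^*)\le h(\beta^*)$. Hence it is exactly balanced.

To count the iterations, let $h_k$ and $\beta_k$ be the envelope and slope in iteration $k$, and let $i_k$ attain $h_k(\beta_k)$. If any mass remains after iteration $k$, then

$$h_{k+1}\le h_k\ \text{ everywhere},\qquad h_{k+1}(\beta_k)\le h_k(\beta_k)-w/2. \tag{5}$$

Put $\tau=2B/r$ and $z_k=\beta_k-\tau\pi_{i_k}$. Define the Moreau envelope

$$\Phi_k(z)=\min_{\beta\in Q}\Big\{h_k(\beta)+\frac{\|\beta-z\|^2}{2\tau}\Big\}.$$

We have $h_k(\beta)\ge h_k(\beta_k)-\langle\pi_{i_k},\beta-\beta_k\rangle$. Substituting this bound and minimizing over all of $\mathbb R^d$ gives

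$$\Phi_k(z)\ge h_k(\beta_k)+\frac{\|\beta_k-z\|^2-\|z_k-z\|^2}{2\tau}.$$

Taking $\beta=\beta_k$ in the definition of $\Phi_{k+1}(z)$ and using (5), we obtain

$$\Phi_k(z)-\Phi_{k+1}(z)\ge\frac w2-\frac{\|z_k-z\|^2}{2\tau}. \tag{6}$$

All the $z_k$ lie in one cube of side $4B$. Divide it into $N^d$ equal subcubes, where $N=\lceil2\sqrt{Bdr/w}\rceil$. Charge each nonfinal iteration $k$ to the center $z$ of a subcube containing $z_k$. Then $\|z_k-z\|^2\le d(2B/N)^2\le\tau w/2$, so by (6) the iteration lowers $\Phi(z)$ by at least $w/4$.

For fixed $z$, the value $\Phi_k(z)$ never increases. Its total decrease is at most $1+Bdr$, because $|t_i-t_j|\le1+Bdr$ on $Q$. Each center is therefore charged at most $4(1+Bdr)/w$ times. ∎

### A.1 Proof of part (a)

Apply the two lemmas with $d=r=1$ and $w=2\sqrt\varepsilon$. For $B=2$, the count is at most $1+6\varepsilon^{-1/2}\lceil2\varepsilon^{-1/4}\rceil\le19\varepsilon^{-3/4}$. ∎

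### A.2 Proof of part (b)

Let $w\le1/4$ be a power of two. Write $v_i=\mathrm{Var}_{A_i}(\hat Y)$ and $c_i=\mathrm{Cov}_{A_i}(Y,\hat Y)$, so that $v_i\le 1/4$ and $|c_i|\le1/4$. We divide the $A_i$ into groups and pool within each group.

- **Type I ($v_i>1/8$).** One central group has $|\pi_i-1/2|\le w$. The other groups have $\pm(\pi_i-1/2)\in(\rho,2\rho]$, one for each sign and each $\rho\in\{w,2w,4w,\dots,1/4\}$.
- **Type II ($v_i\le1/8$).** Let $u$ be the least element of $\{w,2w,4w,\dots,1/2\}$ with $v_i\le u^2$. Group by $u$, and then by $\pi_i$ in intervals of length $\sqrt u/3$. Note that $v_i>u^2/4$ unless $u=w$.

**Counting subsets.** Run Algorithm 1 on each Type I group. By Lemma A.2, the central group yields $O(1/w)$ subsets and a group at scale $\rho$ yields $O(w^{-3/2}\sqrt\rho)$. The total is $O(w^{-3/2})$.

On a Type II group, Algorithm 1 yields $O(w^{-3/2}u^{1/4})$ subsets. There is also a second option. Take a grid of $O(u/w)$ slopes in $Q$ that contains $\pm B$ and has spacing at most $w/u$. Assign $i$ to the grid point $\beta$ nearest a minimizer $b_i$ of $q_i$ on $Q$. If $b_i=\pm B$, nothing is lost. Otherwise $q_i(\beta)-q_i(b_i)=v_i(\beta-b_i)^2\le w^2$. Splitting further by $t_i(\beta)$, in intervals of length $w$, gives $O(u/w^2)$ balanced subsets.

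Use the cheaper option. There are $O(u^{-1/2})$ groups for each $u$, so the Type II total is

$$\sum_uO\big(\min\{w^{-3/2}u^{-1/4},\ w^{-2}u^{1/2}\}\big)=O(w^{-5/3}),$$

as one sees by splitting the sum at $u=w^{2/3}$.

If $\hat Y$ is binary, then $v_i=\pi_i(1-\pi_i)\le u^2$ forces $\min(\pi_i,1-\pi_i)\le2u^2$. Only $O(1)$ groups are then nonempty for each $u$, and the total is $O(w^{-3/2})$.

**Bounding the covariance.** Let $S$ be one of these subsets, balanced at $\beta$. Put

$$s^2=\mathrm{Var}_\lambda(\pi_i),\qquad C=\mathrm{Cov}_S(Y,\hat Y),\qquad G(b)=\bar q(0)-\bar q(b)=2b\bar c-b^2\bar v,\qquad \Gamma=\max_QG.$$

Since $m_i=t_i(\beta)+\beta\pi_i$, the law of total covariance gives

$$|C|\le|\bar c|+|\beta|s^2+ws/2. \tag{7}$$

We claim that

$$4C^2\le\Gamma+O(w^2). \tag{8}$$

*Type I.* Here $|\bar c/\bar v|\le2$ and balance is exact. Thus $\beta=\bar c/\bar v$ and $\Gamma=\beta^2\bar v\ge4\bar c^2$. In the central group $s\le w$, so (8) follows from (7).

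In any other group, $|\bar\pi-1/2|\ge\rho\ge2s$. Hence

$$V:=\mathrm{Var}_S(\hat Y)=\bar v+s^2\le\bar\pi(1-\bar\pi)\le\tfrac14-4s^2.$$

It follows that $4V^2/\bar v=4V(1+s^2/\bar v)\le(1-16s^2)(1+8s^2)\le1-s^2$. By (7) and Cauchy–Schwarz,

$$4C^2\le\Big(\frac{2V}{\sqrt{\bar v}}\sqrt\Gamma+sw\Big)^2\le\Big(\frac{4V^2}{\bar v}+s^2\Big)(\Gamma+w^2)\le\Gamma+w^2.$$

*Type II.* Since $8\bar c\in Q$ and $\bar v\le 1/8$, we have $\Gamma\ge G(8\bar c)\ge8\bar c^2$. Also $G(\beta)\ge\Gamma-w^2$ and $\Gamma\ge G(\beta/2)=G(\beta)/2+\beta^2\bar v/4$. Together these give $\beta^2\bar v\le2\Gamma+2w^2$. Applying $(a+b)^2\le\frac32a^2+3b^2$ to (7) yields

$$4C^2\le6\bar c^2+24\beta^2s^4+6w^2s^2\le\tfrac34\Gamma+24\beta^2s^4+O(w^2).$$

Now $s\le\sqrt u/6$. If $u=w$, then $24\beta^2s^4=O(w^2)$. Otherwise $u^2<4\bar v$, and $24\beta^2s^4\le\beta^2\bar v/8\le(\Gamma+w^2)/4$. This proves (8).

**Conclusion.** By Lemma A.1 and (8),

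$$R(S)+4C^2\le\bar q(0)+O(w^2)\le\mathbb E_S[(Y-f(X))^2]+2\alpha+O(w^2).$$

Lemma A.1 also gives (3) with $5w^2/4$ in place of $\varepsilon$. Choosing $w=\Theta(\sqrt\varepsilon)$ sufficiently small completes the proof. ∎

## Appendix B. Proof of Corollary 4.2

Let the $A_i$ be the cells of a grid of side $4\alpha$ on $(\mathbb E[Y\mid X],\mathbb E[H\mid X])$. Let $Z$ be $Y$ or a coordinate of $H$. On any measurable $A\subseteq A_i$, Cauchy–Schwarz gives

$$|\mathrm{Cov}_A(f,Z)|=|\mathrm{Cov}_A(f,\mathbb E[Z\mid X])|\le\tfrac12\cdot2\alpha=\alpha.$$

Apply Theorem 4.1 with error $\varepsilon/2$ and $\alpha=\varepsilon/(4+4B)$.

For the last claim we use Lyapunov's theorem, which says that a finite nonatomic measure with values in a Euclidean space has convex range. Apply it to $E\mapsto\mathbb E[W\mathbf 1\{X\in E\}]$, where $W$ lists the monomials of degree at most two in $(Y,\hat Y)$, including the constant. It lets us split each $A_i$ in the proportions prescribed by the pooling, so that every piece has the same first and second moments as $A_i$. By the display above, every piece also satisfies the covariance bounds. Appendix A uses only these moments and bounds, so it applies to the resulting deterministic subsets. ∎

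## Appendix C. Proof of Theorem 4.3

Part (a) follows from the grid of Appendix B, with $\alpha$ sufficiently small, and Lemmas A.1 and A.2 with $r=1$ and $w=\sqrt\varepsilon$.

### C.1 Proof of part (b)

Constants in this subsection depend only on $\Lambda$. Put

$$t_x(\beta)=\mathbb E[Y-\langle\beta,H\rangle\mid X=x],\qquad q_S(\beta)=\mathbb E_S\,\mathrm{Var}(Y-\langle\beta,H\rangle\mid X).$$

Let $\beta_S$ minimize $q_S$ on $\mathbb R^d$. The covariance assumption gives

$$q_S(\beta)\ge q_S(\beta_S)+\|\beta-\beta_S\|^2. \tag{9}$$

In particular $\|\beta_S\|\le1/2$, because $q_S(0)\le1/4$. Let $e(S)^2=\mathrm{Var}_S(t_X(\beta_S))$. Every competitor has error at least $q_S(\beta_S)$ on $S$, whereas $R(S)\le q_S(\beta_S)+e(S)^2$. So $S$ is $e(S)^2$-sufficient.

**Lemma C.1.** *For $w\in(0,1]$, every $S\subseteq\mathcal X$ of positive probability contains a set $T$ with $e(T)=O(w)$ and $\mathbb P(T\mid S)\ge\exp(-O(1/w))$.*

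*Proof.* Condition on $S$ throughout. Start with the single cell $S$. In round $j\ge0$, split each current cell $T$ according to the integer

$$Z_j=\big\lfloor\big(t_X(\beta_T)-\mathbb E_T\,t_X(\beta_T)\big)/w\big\rfloor .$$

Let $T_j$ be the cell containing $X$ before round $j$. Write $\beta_j=\beta_{T_j}$, $\pi_j=\mathbb E[H\mid T_j]$ and $e_j=e(T_j)$.

By (9), $\mathbb E\|\beta_j-\beta_{j-1}\|^2\le\mathbb E\,q_{T_{j-1}}(\beta_{j-1})-\mathbb E\,q_{T_j}(\beta_j)$. Also, $(\pi_j)$ is a martingale bounded in norm by $\Lambda$. Hence

$$\sum_{j\ge1}\mathbb E\|\beta_j-\beta_{j-1}\|^2\le\tfrac14,\qquad\sum_{j\ge1}\mathbb E\|\pi_{j+1}-\pi_j\|^2\le\Lambda^2. \tag{10}$$

For $j\ge1$, the variable $t_X(\beta_j)$ is within $w$ of its conditional mean given $T_{j+1}$. That mean equals

$$\mathbb E[t_X(\beta_{j-1})\mid T_{j+1}]-\langle\beta_j-\beta_{j-1},\pi_{j+1}\rangle .$$

On $T_j$, the first term varies by at most $w$. Therefore

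$$e_j\le2w+\|\beta_j-\beta_{j-1}\|\ \mathbb E\big[\|\pi_{j+1}-\pi_j\|^2\mid T_j\big]^{1/2}.$$

Let $J=\lceil1/w\rceil$. Cauchy–Schwarz and (10) give $\sum_{j=1}^J\mathbb E e_j\le2Jw+\Lambda/2=O(1)$. Since $e_0=O(1)$ as well, we have $\sum_{i=0}^J\mathbb Ee_i=O(1)$. Fix $j\le J$ with $\mathbb Ee_j=O(w)$.

An integer random variable $Z$ has entropy at most $\log3+\mathbb E|Z|\log2$, by Gibbs' inequality with weights $2^{-|z|}/3$. Here $\mathbb E|Z_i|\le1+\mathbb Ee_i/w$, and $T_j$ is determined by $Z_0,\dots,Z_{j-1}$. So the entropy of $T_j$, which is the mean of $\log(1/\mathbb P(T_j))$, is $O(1/w)$.

By Markov's inequality, with probability at least $1/3$ both $e_j$ and $\log(1/\mathbb P(T_j))$ are at most three times their means. Any cell on which this happens will do. ∎

Let $\eta=\exp(-O(1/w))<1$ be the fraction guaranteed by the lemma. Repeatedly remove such a set from what remains of $\mathcal X$. After at most $\lceil\eta^{-1}\log(1/(\eta w^2))\rceil=\exp(O(1/w))$ steps, the remainder $W$ has probability at most $\eta w^2$. Every removed set is $O(w^2)$-sufficient.

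Add $W$ to the first removed set $T$, and let $\delta=\mathbb P(W\mid T\cup W)\le w^2$. The predictor with slope $\beta_T$ and intercept $\mathbb E_Tt_X(\beta_T)$ has error $O(1)$ on $W$. Hence

$$R(T\cup W)\le(1-\delta)\,q_T(\beta_T)+O(w^2).$$

Every competitor has error at least $(1-\delta)q_T(\beta_T)$ on $T\cup W$, so this set is $O(w^2)$-sufficient too. Take $w$ to be a small multiple of $\sqrt\varepsilon$. ∎

### C.2 Proof of part (c)

Let $X$ be uniform on $\{\pm1\}^L$, ordered lexicographically. Index an orthonormal basis $(\mathbf e_\sigma)$ by the nonempty sign strings of length at most $L$. Define the unit vectors

$$\pi_x=L^{-1/2}\sum_{\ell=1}^L\mathbf e_{(x_1,\dots,x_\ell)},\qquad u_x=-L^{-1/2}\sum_{\ell=1}^Lx_\ell\,\mathbf e_{(x_1,\dots,x_{\ell-1},-x_\ell)}.$$

Only the first position at which $x$ and $x'$ differ contributes to $\langle u_{x'},\pi_x\rangle$. This inner product is therefore $1/L$, $0$ or $-1/L$ according as $x>x'$, $x=x'$ or $x<x'$.

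Let $\xi$ be an independent random sign. Set $Y=(1+\xi)/2$ and $H=\pi_X+\xi u_X+G$, where $G\sim N(0,I_d-u_Xu_X^\top)$ given $(X,\xi)$. Then $\mathbb E[H\mid X]=\pi_X$, $\mathrm{Cov}(H\mid X)=I_d$ and $\mathrm{Cov}(Y,H\mid X)=u_X/2$.

Let $\lambda$ be the law of $X$ on a subset $S$, and let $\bar u=\mathbb E_\lambda u_X$. Then $q_S(\beta)=q^*+\|\beta-\bar u/2\|^2$ for a constant $q^*$. The competitor with $\gamma=0$, $\beta=\bar u/2$ and $f(x)=(1-\langle\bar u,\pi_x\rangle)/2$ has error $q^*$. Since $\|\pi_X\|=1$,

$$R(S)-q^*=\min_\beta\Big\{\|\beta-\bar u/2\|^2+\mathrm{Var}_\lambda\langle\beta,\pi_X\rangle\Big\}\ge\tfrac12\mathrm{Var}_\lambda\langle\bar u/2,\pi_X\rangle=\frac{\mathrm{Var}_\lambda\psi}{8L^2},$$

where $\psi(x)=\lambda\{x'<x\}-\lambda\{x'>x\}$.

Divide $[-1,1]$ into consecutive intervals of lengths $2\lambda_x$. Their midpoints are the numbers $\psi(x)$. The law of total variance for a uniform point of $[-1,1]$ then gives $\mathrm{Var}_\lambda\psi=(1-\sum_x\lambda_x^3)/3$.

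If every $\lambda_x\le1/2$, this variance is at least $1/4$, and so $R(S)-q^*\ge1/(32L^2)>\varepsilon$. An $\varepsilon$-sufficient subset therefore has some $\lambda_x>1/2$, which forces $\mathbb P(S)\le2^{1-L}$. ∎

## Appendix D. Proof of Theorem 4.4

In each case we bound the probability of a single subset.

### D.1 Proof of parts (a) and (b)

Use the distribution (2). Suppose that $M-\beta\Pi$ and $\Pi$ have standard deviations at most $\sigma_1$ and $\sigma_2$ on $S$. By Chebyshev's inequality, half the mass of $S$ lies in a parallelogram of area $16\sigma_1\sigma_2$. The density of $X$ is $9$, so

$$\mathbb P(S)\le288\,\sigma_1\sigma_2. \tag{11}$$

The competitor with $f=M-\Pi+1/2$, intercept $-1/2$ and slope $1$ has zero error. So if $S$ is $\varepsilon$-sufficient, its least-squares slope $\beta$ satisfies

$$\mathrm{Var}_S(M-\beta\Pi)+(1-\beta)^2u^2\le\varepsilon.$$

We may thus take $\sigma_1=\sqrt\varepsilon$. Moreover, $\beta\ge3/4$ whenever $u\ge4\sqrt\varepsilon$.

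For (a), take $u=1/3$. The model $f=\mathbf 1\{M>\mathbb E_SM\}$ has $\mathrm{Cov}_S(f,Y)=\frac12\mathbb E_S|M-\mathbb E_SM|$. If this is at most $\varepsilon$, then half the mass of $S$ has $M$ in an interval of length $8\varepsilon$, and $\mathbb P(S)\le48\varepsilon$.

In the second claim of (a), taking $f=M$ gives $\mathrm{Var}_S(M)\le\varepsilon$. Since $\beta\Pi=M-(M-\beta\Pi)$, we may take $\sigma_2=3\sqrt\varepsilon$. Then (11) gives $\mathbb P(S)=O(\varepsilon)$.

For (b), take $u=4\sqrt\varepsilon$. Inequality (1) with $f=M$ gives $4\,\mathrm{Cov}_S(Y,\hat Y)^2\le17\varepsilon$. On the other hand,

$$\mathrm{Cov}_S(Y,\hat Y)=\beta\,\mathrm{Var}_S(\hat Y)\ge\tfrac34\mathrm{Var}_S(\Pi).$$

So we may take $\sigma_2=O(\varepsilon^{1/4})$, and (11) gives $\mathbb P(S)=O(\varepsilon^{3/4})$. ∎

### D.2 Proof of part (c)

Let $\mu=1+10^{-4}$ and $a=\sqrt{\mu/2}\in[0.7,0.8]$. We first construct many inputs, no two of which fit in a thin strip whose tilt is close to their own regression slopes.

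**Lemma D.1.** *There are bounded functions $\phi,b,m$ on $[0,1]$ with the following property. Let $n\ge0$ and $2^{-n-1}<t-s\le2^{-n}$, and let $\Delta$ denote the increment from $s$ to $t$. Then $|\Delta b|\le16a^n$, and*

$$\Delta m-\beta\,\Delta\phi\ge16a^{2n}\qquad\text{whenever }|\beta-b(s)|\le16a^n.$$

*Proof.* For $j,k\ge0$, put $\phi_j(t)=a^j\cos(2^jt)$, $b_j(t)=a^j\sin(2^jt)$ and

$$m_{jk}(t)=a^{j+k}2^{k-1}\Big[\frac{\sin((2^j+2^k)t)}{2^j+2^k}-\frac{\sin((2^j-2^k)t)}{2^j-2^k}\Big],$$

where the second fraction is omitted if $j=k$. Then $|m_{jk}|\le\frac32a^{j+k}$ and $m_{jk}'=b_j\phi_k'+\mathbf 1\{j=k\}\,\mu^k/2$. Define

$$\phi=\sum_j\phi_j,\qquad b=\sum_jb_j,\qquad m(t)=\frac{t}{2(\mu-1)}+\sum_{j,k}m_{jk}(t).$$

All three series converge absolutely and uniformly.

Let $\theta_j=a^j\min(1,2^{j-n})$. Summing two geometric series gives $\sum_j\theta_j\le8a^n$. On $[s,t]$, the functions $\phi_j$ and $b_j$ have oscillation at most $2\theta_j$. For $j\le n$, they also have total variation at most $\theta_j$. In particular, $|\Delta\phi|$ and $|\Delta b|$ are at most $16a^n$.

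Consider

$$E_{jk}=\Delta m_{jk}-b_j(s)\Delta\phi_k-\mathbf 1\{j=k\le n\}\,(t-s)\mu^k/2 .$$

We bound it in three cases.

- If $k\le n$, then $E_{jk}=\int_s^t(b_j-b_j(s))\,d\phi_k$, so $|E_{jk}|\le2\theta_j\theta_k$.
- If $j\le n<k$, the same formula holds. Integration by parts turns it into $\int_s^t(\phi_k(t)-\phi_k)\,db_j$, so again $|E_{jk}|\le2\theta_j\theta_k$.
- If $j,k>n$, the uniform bounds give $|E_{jk}|\le5a^{j+k}=5\theta_j\theta_k$.

Thus $\sum_{j,k}|E_{jk}|\le320a^{2n}$. Since $\frac1{\mu-1}+\sum_{k\le n}\mu^k=\frac{\mu^{n+1}}{\mu-1}$, we obtain

$$\Delta m-b(s)\Delta\phi\ge\frac{(t-s)\mu^{n+1}}{2(\mu-1)}-320a^{2n}\ge(2500-320)\,a^{2n}.$$

Replacing $b(s)$ by $\beta$ costs at most $256a^{2n}$. ∎

Let $X$ be uniform on $\{i2^{-L}:1\le i\le2^L\}$, and put $\rho=a^L$. Any two distinct points of this set satisfy the hypothesis of Lemma D.1 for some $n\le L$, so $a^n\ge\rho$. For a small absolute constant $\eta>0$, define binary $\hat Y$ and $Y$ by

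$$\mathbb P(\hat Y=1\mid X=t)=\pi(t):=\tfrac12+\eta\phi(t),$$
$$\mathbb P(Y=1\mid X=t,\hat Y)=\tfrac12+\eta^2m(t)+\eta b(t)\big(\hat Y-\pi(t)\big).$$

For small $\eta$ these are valid probabilities, and $v=\pi(1-\pi)\in[1/5,1/4]$.

Let $S$ be $\varepsilon$-sufficient, and let $\lambda$ be the law of $X$ on $S$. Let $\nu$ be the probability law proportional to $\lambda v$, so that $\nu\le\frac54\lambda$. Put $b_*=\mathbb E_\nu b$ and $g=m-b_*\phi$. For a constant $q^*$,

$$\mathbb E_S\,\mathrm{Var}(Y-\beta\hat Y\mid X)=q^*+(\mathbb E_\lambda v)(\beta-\eta b_*)^2.$$

The competitor with slope $\eta b_*$, model $f=\frac12+\eta^2g$ and the best intercept attains $q^*$. The least-squares slope $\beta$ therefore satisfies

$$\tfrac15(\beta-\eta b_*)^2+\mathrm{Var}_\lambda(\eta^2m-\beta\eta\phi)\le\varepsilon .$$

Since $\phi$ is bounded, it follows that $\mathrm{Var}_\nu(g)\le C_0\varepsilon$ for an absolute constant $C_0$. Choose $L$ to be the largest integer with $C_0\varepsilon\le\rho^4/100$.

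The laws on our finite set under which $b$ has mean $b_*$ form a polytope. Its vertices are supported on at most two points, and $\nu$ is a mixture of them. For a vertex supported on $s<t$, the value $b_*$ lies between $b(s)$ and $b(t)$. Lemma D.1 then gives $|\Delta g|\ge16a^{2n}\ge\rho|\Delta b|$. All vertices have the same mean of $b$, so the law of total variance yields

$$\rho^2\,\mathrm{Var}_\nu(b)\le\mathrm{Var}_\nu(g)\le\rho^4/100.$$

By Chebyshev's inequality, the points with both $|b-b_*|\le\rho$ and $|g-\mathbb E_\nu g|\le\rho^2$ have $\nu$-mass at least $0.98$. Two distinct such points would have $|\Delta g|\le2\rho^2$, contradicting Lemma D.1. So a single point has $\nu$-mass at least $0.98$, and hence $\lambda$-mass above $1/2$. This forces $\mathbb P(S)\le2^{1-L}$.

Finally, $a^{4L}=\Theta(\varepsilon)$ and $a^4=2^{-2(1-\log_2\mu)}$. Therefore

$$K\ge2^{L-1}=\Omega\big(\varepsilon^{-1/(2-2\log_2\mu)}\big),$$

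and the exponent $1/(2-2\log_2\mu)$ exceeds $1/2$ because $\mu>1$. ∎
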